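# THE APPROXIMATION OF A MULTINOMIAL POPULATION BY ONE WITH FEW DISTINCT PROBABILITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $N$ independent observations be drawn from a population with finitely or countably many unordered classes, and let $n_r$ be the number of classes seen $r$ times. Harris's quadrature estimator of entropy replaces the population by one whose small probabilities take few values, and fits it through the expectations $En_r$. We determine, up to constant factors, what these two steps require if the whole distribution of $(n_1,n_2,\ldots)$ is to be preserved.

Let $0<\varepsilon\le 1/3$ and $L=\log(N/\varepsilon)\le N$. For every population, this distribution is reproduced within total variation $\varepsilon$ by a population with

$$O\big((NL^2)^{1/3}\big)$$

distinct probabilities, and with the same entropy if that is finite. Some populations need this many. For the Zipf distribution with exponent $s>1$, and $L\le N^{1/s}$, the exact order is $(NL^2)^{1/(s+2)}$. The logarithm of the $\varepsilon$-covering number of all the distributions has order $N^{1/3}L^{5/3}$.

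For large $N$, two populations whose expectations $En_r$ agree within $\exp(-C\log^2N)$ are at distance at most $1/N$. Agreement within $\exp(-c\log^2N)$ is compatible with a distance tending to one.

AMS Subject Classification: 62G05, 62E17, 41A55, 94A17

Key Words: Occupancy numbers, quadrature, entropy, Zipf distribution

## 1. Introduction and Summary.

By a population we mean a finite or infinite sequence $p=(p_1,p_2,\ldots)$ of positive class probabilities with sum one. Take $N\ge2$ independent observations, and let $n_r$ count the classes which occur exactly $r$ times. We call $(n_1,n_2,\ldots)$ the *table*. Since the classes carry no order, estimators of

$$(1)\qquad H(p)=-\sum_j p_j\log p_j$$

and of other measures of heterogeneity are ordinarily functions of the table. Let $d_N(p,q)$ be the total variation distance between its distributions under $p$ and $q$. When $d_N(p,q)$ is small, every such estimator behaves alike in the two populations.

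Harris [12] proposed to estimate $H$ by quadrature. His method has two distinctive features. First, it treats the small probabilities as though they took only a few values. His concluding remarks leave the effect of this aggregation open. To measure it, let $v(q)$ be the number of distinct values among the $q_j$, and define

$$(2)\qquad V(p)=V(p;N,\varepsilon)=\min\{v(q):\ d_N(p,q)\le\varepsilon\}.$$

Second, the method sees the population only through the numbers $En_r$, which he calls "perfect" data. For samples of size $M$ we therefore put

$$(3)\qquad \delta_M(p,q)=\sum_{r\ge1}|E_pn_r-E_qn_r| .$$

We ask how large $V(p)$ can be, and how small $\delta_M$ must be to make $d_N$ small.

Several earlier results bear on these questions. Orlitsky, Santhanam, Viswanathan and Zhang [14] showed that a population maximizing the probability of a given table has at most $N$ distinct probabilities. Charikar, Shiragur and Sidford [4] and Han and Shiragur [11] round the $p_j$ to grids, allowing probabilities of tables to change by factors exponential in a power of $N$. The quantity $N^{1/3}$ appears, up to logarithmic factors, in the redundancy bounds of Acharya, Das and Orlitsky [1] and the regret bounds of Han, Niles-Weed, Shen and Wu [10].

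The principle that matching moments makes populations hard to distinguish is also well known. P. Valiant [18] proved a version for rare classes. G. and P. Valiant [17] obtained one from a normal approximation, and Wu and Yang [19] used one for independently drawn random $p_j$. Han, Jiao and Weissman [8] match moments locally in order to estimate the ordered $p_j$. Han and Niles-Weed [9] compare a fixed list of parameters with an independently drawn one.

The closest precedents concern a single sum of independent indicators. Following Daskalakis and Papadimitriou [5], Diakonikolas, Kane and Stewart [6, 7] showed that $O(\log(1/\varepsilon))$ distinct success probabilities suffice, and determined the covering numbers. The table has an unbounded number of dependent coordinates, so those results do not apply to it directly.

Throughout, $0<\varepsilon\le1/3$ and $L=\log(N/\varepsilon)$. The letters $c,C$ denote positive constants which may change from line to line, and $\asymp$ means equality up to such factors. The constants are absolute, except that they may depend on $s$ for the Zipf distribution

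$$(4)\qquad p_j=j^{-s}/\zeta(s),\qquad s>1 .$$

**Theorem 1.**

(a) Let $m_i$ be the number of classes with $i\le200\sqrt{Np_j}<i+1$. For every population,
$$V(p)\le 2+\sum_{i\ge0}\min\{m_i,\,2L+6\}.$$

(b) Over all populations, $\ \sup V(p)\asymp\min\{N,(NL^2)^{1/3}\}$.

(c) If $\varepsilon\le1/N$ and $\Lambda\ge1$, then over the populations with all $Np_j\le\Lambda$,
$$\sup V(p)\asymp\min\{N,\ (NL^2)^{1/3},\ L\sqrt\Lambda\}.$$

(d) For the population (4), if $L\le N^{1/s}$, then $V(p)\asymp(NL^2)^{1/(s+2)}$. Moreover, for a suitable $c$, $d_N(p,q)\to1$ uniformly over all $q$ with $v(q)\le c(N\log^2N)^{1/(s+2)}$.

When $H(p)<\infty$, each upper bound is attained by a $q$ with $H(q)=H(p)$.

**Theorem 2.** Let $\mathcal C(N,\varepsilon)$ be the least number of populations such that every population is within $d_N$-distance $\varepsilon$ of one of them. If $L\le N$, then
$$\log \mathcal C(N,\varepsilon)\asymp N^{1/3}L^{5/3}.$$

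**Theorem 3.** Let $N$ be sufficiently large and $M\ge N$.

(a) If $\eta\le N^{-C}$ and $M\log(1/\eta)\ge CN\log^2N$, then any two populations with $\delta_M(p,q)\le\eta$ satisfy $d_N(p,q)\le1/N$.

(b) Let $p$ be given by (4). If $\eta\le1/N$ and $M\log(1/\eta)\le cN\log^2N$, then there is a $q$ with $H(q)=H(p)$, $\delta_M(p,q)\le\eta$ and $d_N(p,q)=1-o(1)$.

Thus for $M=N$ the critical accuracy of perfect data is $\exp(-\Theta(\log^2N))$. If the accuracy is only $N^{-C}$, the perfect data must come from a sample of order $N\log N$.

Section 2 proves the upper bounds in Theorems 1 and 2. Section 3 constructs a test, and Section 4 applies it to three examples to obtain the lower bounds. Theorem 3 is proved in Section 5. Auxiliary formulas are collected in the appendices.

## 2. Quadrature formulas with integer weights.

Write $\varphi_\lambda(r)=e^{-\lambda}\lambda^r/r!$. When the sample size is Poisson with mean $t$, the class counts are independent with distributions $\varphi_{tp_j}$. We denote the corresponding distance by $\tilde d_t$; formula (A.1.1) relates it to $d_N$.

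For a sequence or a generating function, $\|\cdot\|$ is the sum of the absolute values of the coefficients. Generating functions of finite norm form a commutative Banach algebra, in which $\log X$ is defined by its power series when $\|X-1\|<1$.

**Lemma 1.** Let $\lambda_1,\ldots,\lambda_m$ and $\lambda_1',\ldots,\lambda'_m$ lie in $[a,b]$, where $\sqrt b-\sqrt a\le1/200$. Suppose that their power sums of orders $1,\ldots,k$ agree. Then the tables formed from independent Poisson counts with these means are within total variation $m4^{-k}$.

*Proof.* We shall expand the logarithm of a generating function, as is done for indicators in [6, 7]. To make the logarithm exist, we first remove a component common to all classes, a device also used in [2].

Put $\nu(r)=\min(\varphi_a(r),\varphi_b(r))$ and $\beta=\sum_r\nu(r)$. Since $\varphi_\lambda(r)$ is unimodal in $\lambda$, we have $\nu\le\varphi_\lambda$ for $\lambda\in[a,b]$. By (A.1.3), $\beta\ge1-1/200$.

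Let each class stay silent with probability $\beta$, and report the count $r$ with probability $\varphi_\lambda(r)-\nu(r)$. Afterwards give each silent class a count drawn from $\nu/\beta$. This produces the correct table. The last step requires only $m$ and the reports, so it suffices to compare the reports. Their generating function is $\prod_jX_{\lambda_j}$, where

$$(5)\qquad X_\lambda=\beta+\sum_{r\ge0}(\varphi_\lambda(r)-\nu(r))\,x_r .$$

Let $\rho=\max(1,\sqrt a)$. By (A.1.4), $\|\varphi_z\|\le e^2$ for complex $z$ with $|z-a|\le\rho$. Schwarz's lemma gives

$$\|X_z-1\|\le\frac1{100}+(e^2+1)\frac{|z-a|}\rho\le\frac12\qquad(|z-a|\le\rho/20).$$

In this smaller disc, $\log X_z$ is analytic and has norm at most $\log2$. Since $b-a\le\rho/80$, its Taylor polynomial of degree $k$ has error at most $4^{-k-1}$ on $[a,b]$. Hence

$$\Delta=\sum_j\log X_{\lambda'_j}-\sum_j\log X_{\lambda_j}$$

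has norm at most $m4^{-k}/2$. We may assume that this is at most one. Since $\|\prod X_{\lambda_j}\|=1$,

$$\Big\|\prod X_{\lambda'_j}-\prod X_{\lambda_j}\Big\|\le\|e^\Delta-1\|\le m4^{-k}.\qquad\square$$

The weights of a Gauss formula need not be integers, so it need not describe a population. The following substitute is a variant of the arguments in [14] and [16].

**Lemma 2.** Given $\lambda_1,\ldots,\lambda_m\in[a,b]$, $a>0$, there are $\lambda_1',\ldots,\lambda_m'\in[a,b]$ taking at most $k+3$ distinct values, with the same power sums of orders $1,\ldots,k$ and the same sum $\sum\lambda_j\log\lambda_j$.

*Proof.* Minimize the power sum of order $k+1$ on the compact set defined by these $k+1$ equations. By Rolle's theorem, a nontrivial combination of $1,\lambda,\ldots,\lambda^k,\log\lambda$ has at most $k+1$ positive zeros.

Suppose that a minimizer had $k+2$ distinct entries in $(a,b)$. The Jacobian of the $k+2$ sums with respect to these entries would be nonsingular. The last sum could then be decreased with the others fixed, which is impossible. Counting the two endpoints gives the result. $\square$

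**Lemma 3.** Let $p_*=\varepsilon/(3N^2)$. At a cost of at most $\varepsilon/2$ in $d_N$, the classes with $p_j<p_*$ can be replaced by at most $1+1/p_*$ equal classes. If $H(p)<\infty$, they can instead be replaced, at the same cost, by finitely many classes with at most two distinct probabilities, leaving $H$ unchanged.

*Proof.* Let $\mu>0$ be their total probability. For the first assertion use $\lceil\mu/p_*\rceil$ equal classes.

For the second, let $H_0\ge\log(\mu/p_*)$ be their conditional entropy and put $m=\lfloor e^{H_0}\rfloor$. Divide $\mu$ among $m$ equal classes and one further class no larger than these. The conditional entropy ranges over $[\log m,\log(m+1)]$, so it can be made equal to $H_0$.

In both cases the new probabilities are at most $2p_*$. The tables can be coupled to agree unless an old or a new small class is observed twice. This has probability at most $3p_*\binom N2\le\varepsilon/2$. $\square$

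*Proof of the upper bounds in Theorem 1.* Apply Lemma 3. At most $1/p_*$ other classes remain. Group them as in part (a), and apply Lemma 2 to the numbers $Np_j$ in each group. Take $k=\lceil2L\rceil+2$, and let $[a,b]$ be the range of the group. By Lemma 1 and (A.1.1), the further cost in $d_N$ is at most $2\cdot4^{-k}/p_*\le\varepsilon/2$. This proves (a).

It follows that, for every $W\ge1$,

$$(6)\qquad V(p)\le CLW+\#\{j:Np_j>W^2\}.$$

The last term is at most $N/W^2$ in general, and at most $(N/W^2)^{1/s}$ for (4). In (c) it vanishes when $W=\sqrt\Lambda$. The choices $W=(N/L)^{1/3}$ (for $L\le N$), $W=(N/L^s)^{1/(s+2)}$ and $W=\sqrt\Lambda$ give the corresponding bounds.

Finally, the probability of a table is a symmetric function of degree $N$, and hence a polynomial in the first $N$ power sums. Applying Lemma 2 with $k=N$ to all the remaining classes at once gives $V(p)\le N+5$. $\square$

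*Proof of the upper bound in Theorem 2.* Repeat the construction with $\varepsilon/2$, using the first form of Lemma 3. The resulting population has at most $e^{CL}$ classes, in at most $K=\lceil C(NL^2)^{1/3}\rceil$ groups of equal probability. There are at most $e^{CKL}$ choices of the group sizes. For each choice, the vector of group probabilities can be approximated within $\varepsilon/N$ in norm from a set of $e^{CKL}$ vectors. It remains to use $d_N(q,q')\le N\|q-q'\|/2$. $\square$

## 3. Properties of grouped occupancy numbers.

In this section and the next, the sample size is Poisson with mean $N/2$. We put $\theta_j=\sqrt{Np_j/2}$ and $\theta_j'=\sqrt{Nq_j/2}$. For $i\ge2$ define

$$S_i=\sum_{i^2\le r<(i+1)^2}n_r,\qquad a_i(\theta)=\sum_{i^2\le r<(i+1)^2}\varphi_{\theta^2}(r),\qquad I_i=[\,i-\tfrac74,\ i-\tfrac32\,].$$

Thus $S_i$ is a sum of independent indicators with probabilities $a_i(\theta_j)$. There are an absolute constant $\alpha\in(0,1)$ and an absolute integer $R$ such that

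$$(7)\qquad a_i\ge\alpha\ \text{ and }\ a_i'\ge\alpha\ \text{ on } I_i,\qquad a_i(\theta)\le\alpha/2\ \text{ for }|\theta-i|>R .$$

To see this, note that
$$a_i'(\theta)=2\theta\,[\varphi_{\theta^2}(i^2-1)-\varphi_{\theta^2}((i+1)^2-1)].$$
On $I_i$, the ratio of the second term to the first is at most $(\theta/i)^{4i+2}\le e^{-6}$. The first two inequalities now follow from (A.1.5), and the third from (A.1.2).

Fix $A\ge1$ and an integer $k\ge1$. We say that the index $i$ *separates* $p$ from $q$ if $E_pS_i\le Ak$ and there is a monic polynomial $\pi$ of degree $k$, with zeros in $[0,1]$, such that

$$(8)\qquad\begin{cases}\pi(a_i(\theta'_j))=0&\text{whenever }a_i(\theta'_j)>\alpha/2,\\ |\pi(a_i(\theta_j))|\ge e^{-Ak}&\text{for some }\theta_j\in I_i .\end{cases}$$

**Lemma 4.** There is a $B$, depending only on $A$, such that if $g\ge1$ indices separate $p$ from $q$, then

$$(9)\qquad d_N(p,q)\ge\max\{e^{-Bk},\ 1-e^{Bk}/g\}-e^{-N/6}.$$

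*Proof.* Let $i$ separate, and let $\Delta_i$ be the total variation distance between the two distributions of $S_i$. Suppose that $\Delta_i\le e^{-10Ak}$. By Lemma A.2.1, $E_qS_i\le4Ak$.

Put $Q(a)=a^{l+1}\pi(a)^2$. Since $|\pi|\le1$ on $[0,1]$, (7) and (8) give

$$\sum_jQ(a_i(\theta_j))\ge\alpha^{l+1}e^{-2Ak},\qquad\sum_jQ(a_i(\theta'_j))\le4Ak(\alpha/2)^l .$$

For $l$ a large enough multiple of $k$, the second bound is at most half the first. Lemma A.2.1 then yields
$$\tfrac12\alpha^{l+1}e^{-2Ak}\le4e^{4Ak}5^{l+1+2k}\sqrt{\Delta_i}.$$
Hence in every case $\Delta_i\ge e^{-B'k}$, with $B'$ depending only on $A$. With (A.1.1), this gives the first bound in (9).

For the second, choose sets $F_i$ with $P_p(S_i\in F_i)-P_q(S_i\in F_i)=\Delta_i$. Summing over the $g$ indices, put
$$T=\sum 1\{S_i\in F_i\},\qquad S=\sum S_i.$$
Deleting a class changes $T$ by at most one, and changes it only if that class is counted in $S$. The Efron–Stein inequality therefore gives $\operatorname{Var}T\le ES$ in either population. Also $\operatorname{Var}S\le ES$, and $E_pS\le Akg$.

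If $E_qS\le2Akg$, the means of $T$ differ by at least $ge^{-B'k}$. Chebyshev's inequality gives $\tilde d_{N/2}\ge1-16Ake^{2B'k}/g$. If $E_qS>2Akg$, the means of $S$ differ by at least $E_qS/2$, and $\tilde d_{N/2}\ge1-16/g$. Again apply (A.1.1). $\square$

We shall use (9) in the following form. Suppose that $L\le N$, and that either $\varepsilon\le1/N$ or $g\ge N^\gamma$ for a fixed $\gamma>0$. There is a $\kappa_0=\kappa_0(A,\gamma)>0$ such that, for large $N$,

$$(10)\qquad k\le\kappa_0L\quad\text{implies}\quad d_N(p,q)>2\varepsilon .$$

Indeed, if $\varepsilon\le1/N$ then $\varepsilon\le e^{-L/2}$, and $e^{-Bk}\ge e^{-L/12}>2\varepsilon+e^{-N/6}$. If $\varepsilon>1/N$ then $L\le2\log N$, and (9) gives the stronger conclusion

$$(11)\qquad d_N(p,q)\ge1-N^{-\gamma/2}-e^{-N/6}.$$

**Lemma 5.** Let $W\ge1$ be an integer. For each $i$ with $W<i\le2W$, suppose that $E_pS_i\le A_0k$, and that $I_i$ contains $k+1$ of the $\theta_j$ at mutual distances at least $1/(A_0k)$. If $v(q)\le kW/(4R+2)$, then at least $W/2$ indices separate $p$ from $q$, with $A$ depending only on $A_0$.

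*Proof.* Each value $\theta'_j$ is within $R$ of at most $2R+1$ indices. So at least $W/2$ indices have at most $k$ distinct values $\theta'_j$ within distance $R$. For such an index choose $\pi$ to satisfy the first line of (8).

By (7), the images under $a_i$ of the $k+1$ given points are at least $\alpha/(A_0k)$ apart. The $k$th divided difference of $\pi$ at these images equals one. Hence at one of them
$$|\pi|\ge k!\,\Big(\frac{\alpha}{2A_0k}\Big)^k\ge\Big(\frac\alpha{2eA_0}\Big)^k.\qquad\square$$

## 4. Examples.

The following examples complete the proofs of Theorems 1 and 2. We may assume $L\le N$, because $V$ can only increase as $\varepsilon$ decreases. We may also assume that $N$ is large, because $V\ge1$ and $\mathcal C\ge2$. For the latter inequality, compare a single class with very many equal classes. Below, $\kappa$ is a small positive constant.

**Example 1. An extremal population.** Put $k=\lfloor\kappa L\rfloor$ and

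$$W=\max\Big\{1,\ \Big\lfloor\tfrac13\min\big(\sqrt\Lambda,\,(N/L)^{1/3}\big)\Big\rfloor\Big\}.$$

For $W<i\le2W$ and $0\le l\le k$, take a class with

$$(12)\qquad\theta=i-\tfrac74+\frac{l}{8k}.$$

These classes satisfy $Np_j\le\Lambda$, and their total probability is at most $16kW^3/N\le16\kappa$. Divide the remaining probability among classes smaller than $N^{-3}$. The latter contribute at most one to any $ES_i$.

By (A.1.2), the hypotheses of Lemma 5 hold with an absolute $A_0$. Then (10) gives $V(p)\ge ckW$, which is the lower bound in Theorem 1(c). For $\Lambda=N$ and $\varepsilon>1/N$ we have $W/2\ge N^{1/4}$. Thus (10) applies for every $\varepsilon$ when $\Lambda=N$, and Theorem 1(b) follows.

**Example 2. Many populations which are far apart.** Take $\Lambda=N$ in Example 1, and retain only $n\asymp W$ of the indices $i$, at mutual distances at least $R+2$. In (12), replace $l$ by $l+u_{i,l}$, where $u_{i,l}$ is any multiple of $2^{-k-1}$ in $[0,\frac12)$. Complete the population with very small classes as before.

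Suppose that two such populations $p,q$ differ in $u_{i,l}$. By (7), the only classes of $q$ with $a_i>\alpha/2$ are its $k+1$ classes in $I_i$. Let $\pi$ have their images as its zeros. At the image of the $l$th class of $p$ in $I_i$,

$$|\pi|\ge\Big(\frac\alpha{16k}\Big)^{k+1}2^{-k}\,l!\,(k-l)!\ge e^{-Ck}.$$

So $i$ separates $p$ from $q$, with $k+1$ in place of $k$.

There are $b=2^{k(k+1)}$ choices at each index. At most $2^nb^{n/2}$ populations differ from a given one at fewer than $n/2$ indices. A greedy selection therefore gives at least $2^{-n}b^{n/2}$ populations, any two of which differ at $n/2$ or more indices. By (10) their mutual distances exceed $2\varepsilon$. Hence
$$\log\mathcal C(N,\varepsilon)\ge cWk^2\asymp N^{1/3}L^{5/3},$$
which proves Theorem 2.

**Example 3. The Zipf distribution.** Here $\theta_j=\theta_1j^{-s/2}$ and $\theta_1^2\asymp N$. Put

$$W=\big\lceil(N(\kappa L)^{-s})^{1/(s+2)}\big\rceil,\qquad\varrho=N^{1/s}W^{-1-2/s}.$$

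Since $L\le N^{1/s}$, we have $\varrho\asymp\kappa L$. The $\theta_j$ in $[W/4,2W]$ have $j\asymp\varrho W$ and spacings of order $1/\varrho$. Thus for a suitable $k\asymp\varrho$, every $I_i$ with $W<i\le2W$ contains the $k+1$ points required in Lemma 5.

It remains to bound $ES_i$. Each unit interval to the right of $W/4$ contains $O(\varrho)$ points, so by (A.1.2) these classes contribute $O(\varrho)$. For $\theta<W/4$,
$$a_i(\theta)\le\theta^2\sum_{r\ge i^2-1}\varphi_{\theta^2}(r)\le2\theta^2e^{-W^2/2},$$
while $\sum_{\theta_j<W/4}\theta_j^2=O(\varrho W^3)$. These classes also contribute $O(\varrho)$.

Lemma 5 therefore applies with $A_0$ depending only on $s$. If $\varepsilon>1/N$, then $W/2\ge N^{1/(s+3)}$. For small $\kappa$, (10) gives $V(p)\ge ckW\asymp(NL^2)^{1/(s+2)}$. Taking $\varepsilon=1/3$ in (11) gives the last assertion of Theorem 1(d).

For $s=3/2$, the case computed in [12], a sample shows about $N^{2/3}$ different classes. At fixed $\varepsilon$, the number of distinct probabilities needed to imitate it has order $(N\log^2N)^{2/7}$.

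## 5. Perfect data.

*Proof of Theorem 3(b).* Put $L'=\log(M/\eta)$. The hypotheses give $M\le N^2$. Hence $L'\le3\log(1/\eta)$ and $ML'\le3cN\log^2N$.

Apply the second form of Lemma 3 with $M$ and $\eta/(2M)$ in place of $N$ and $\varepsilon$. Since $\delta_M\le2Md_M$, this costs at most $\eta/2$ in $\delta_M$. At most $6M^3/\eta$ other classes remain.

Let $W=W_0(N/\log^sN)^{1/(s+2)}$, where $W_0$ is a large constant. Leave the classes with $Np_j>W^2$ unchanged. Group the others according to intervals of length $\sqrt{L'}$ in the variable $\sqrt{Mp_j}$. Apply Lemma 2 to the numbers $Mp_j$ in each group, with $k=\lceil150L'\rceil$.

Let $b\le M/2$ be the largest $Mp_j$ in a group. All members of the group are within $2\sqrt{bL'}$ of $b$. For complex $z$ with $|z-b|\le6\sqrt{bL'}$, (A.1.4) applied to $z$ and to $M-z$ gives

$$\sum_r\binom Mr\Big|\frac zM\Big|^r\Big|1-\frac zM\Big|^{M-r}\le e^{|z|+|M-z|-M}\le e^{144L'} .$$

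On the range of the group, the vector of binomial probabilities thus differs from its Taylor polynomial of degree $k$ by at most $e^{144L'}3^{-k}\le e^{-20L'}$ in norm. The further cost in $\delta_M$ is at most $12M^3\eta^{-1}e^{-20L'}\le\eta/2$.

The resulting $q$ has $H(q)=H(p)$ and

$$v(q)\le C\big(L'+W\sqrt{ML'/N}\big)+(N/W^2)^{1/s}\le C\log^2N+C\sqrt c\,W\log N+(N/W^2)^{1/s}.$$

Choose first $W_0$ large and then $c$ small. The right side falls below the threshold in Theorem 1(d), so $d_N(p,q)\to1$. $\square$

*Proof of Theorem 3(a).* Lemma 1 cannot be used directly, because $p$ and $q$ need not agree group by group. The hypothesis controls only smooth sums over the classes (Lemma A.3.2). We therefore factor the generating function smoothly and compare the factors one at a time.

By (A.1.1) it suffices to bound $\tilde d_N$. We now write $\theta_j=\sqrt{Np_j}$. Put $h=1/50$, and fix $D\ge2/h$ with $2e^{-Dh^2/9}\le h$. Let $K=\lceil K_0\log N\rceil$, where the constant $K_0$ will be chosen last.

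*Step 1: a more informative experiment.* Generate the count of a class by drawing $Y$ from $\varphi_{D\theta^2}$, and then drawing from the binomial distribution $b_Y$ with $Y$ trials and success probability $1/D$. Give the class the mark $i=i(Y)$ if $ih\le\sqrt{Y/D}<(i+1)h$.

Let $\nu_i(r)$ be the minimum of $b_y(r)$ over the $y$ with mark $i$. By unimodality in $y$, the minimum is attained at an endpoint. Also $b_y$ is within total variation $1/D$ of $\varphi_{y/D}$, by [3]. Hence (A.1.3) shows that $\nu_i$ has mass $\beta_i\ge1-2h$.

As in (5), put

$$X_y=\beta_i+\sum_r(b_y(r)-\nu_i(r))x_{i,r}\quad(i=i(y)),\qquad U_i=w_0w_1\cdots w_{i-1},$$

$$\Gamma_\theta=\sum_y\varphi_{D\theta^2}(y)\,U_{i(y)}X_y .$$

Here $U_0=1$, we set $x_{0,0}=1$, and negative powers of the indeterminates $w_l$ are admitted. We have $\|X_y-1\|\le4h$ and $\|\Gamma_\theta-1\|\le2D\theta^2$.

The convergent product $\prod_j\Gamma_{\theta_j}$ is a probability generating function. It records the reports, and the exponent of $w_l$ records the number of classes with mark exceeding $l$. From these we know how many silent classes have each mark $i\ge1$, and can draw their counts from $\nu_i/\beta_i$. Silent classes with mark $0$ have count zero. So it suffices to compare the products for $p$ and $q$ in norm.

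*Step 2: factorization.* Put $Z_0=[0,2h/3]$, and $Z_i=[(i+\frac13)h,(i+\frac23)h]$ for $i\ge1$. Let $Z_i^*$ be the smallest interval containing $Z_i$ and $Z_{i+1}$. By (A.1.2), with probability at least $1-h$ the mark is $i$ when $\theta\in Z_i$, and is $i$ or $i+1$ when $\theta\in Z_i^*$. In particular $\|\Gamma_\theta/U_i-1\|\le6h$ on $Z_i$, so fractional powers of $\Gamma_\theta/U_i$ are defined there.

Let $\psi_0=1$. For $i\ge1$ let $\psi_i$ be the cutoff of Appendix 3, which is $0$ to the left of $Z_i$ and $1$ to the right. Put $\omega_i=\psi_i-\psi_{i+1}$, and let $l_i$ be the number of $\theta_j$ in $Z_{i+1}$ or beyond. Define

$$(13)\qquad G_i=w_i^{l_i}\prod_{\theta_j\in Z_i^*\setminus Z_{i+1}}\Big(\frac{\Gamma_{\theta_j}}{U_i}\Big)^{\omega_i(\theta_j)}\prod_{\theta_j\in Z_{i+1}}\Big(\frac{\Gamma_{\theta_j}}{U_{i+1}}\Big)^{\omega_i(\theta_j)}.$$

The exponent equals one between $Z_i$ and $Z_{i+1}$, and also on $Z_0$ when $i=0$. Since $\omega_{i-1}+\omega_i=1$ on $Z_i$, we have $\prod_j\Gamma_{\theta_j}=\prod_iG_i$. Only $O(\sqrt N)$ of the $G_i$ differ from one.

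In a product of consecutive $G_i$, fractional exponents survive only in the two end zones. By Lemma A.3.1 and (A.3.1), every such product has norm at most $C$. Telescoping, with superscripts for the populations, gives

$$(14)\qquad\tilde d_N(p,q)\le C\sum_i\|G_i^p-G_i^q\| .$$

*Step 3: comparison near $w_i=1$.* Fix $i$ and substitute a complex number $w=e^\tau$ for $w_i$. Then $\Gamma_\theta/U_i$ becomes

$$\Phi_\theta(w)=\Phi_\theta^-+w\Phi_\theta^+ .$$

The two parts have nonnegative coefficients and norms $1-\sigma$ and $\sigma$, where $\sigma=\sigma(\theta)$ is the probability that the mark exceeds $i$.

For $\frac12\le|w|\le2$, $\Phi_\theta(w)$ is within $7h$ of one on $Z_i$, and $\Phi_\theta(w)/w$ is within $7h$ of one on $Z_{i+1}$. Thus (13) defines an analytic function $G_i(w)$ in this annulus. Each class contributes a factor of norm at most $e^{C\theta_j^2}$, so

$$(15)\qquad\|G_i(w)\|\le e^{CN}.$$

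If $|\tau|\le2h$, then $\|\Phi_\theta(w)-1\|\le11h<\frac14$ on the whole of $Z_i^*$. Consequently

$$G_i(e^\tau)=\exp\sum_jf_\tau(\theta_j),\qquad f_\tau(\theta)=\omega_i(\theta)\log\Phi_\theta(e^\tau)+\tau\psi_{i+1}(\theta).$$

Also put $\mu=\sum_j(\omega_i\sigma+\psi_{i+1})(\theta_j)$. Both summands vanish at $\theta=0$. By (A.3.1), (A.3.2) and Leibniz's rule, they satisfy the hypothesis of Lemma A.3.2. Therefore

$$(16)\qquad|\mu^p-\mu^q|\le1,\qquad\|G_i^p(e^\tau)-G_i^q(e^\tau)\|\le2e^{-K/2}\|G^p_i(e^\tau)\|\quad(|\tau|\le2h).$$

*Step 4: a bound on the rest of the circle.* For $\theta\in Z_i^*$, the constant terms of $\Phi^-_\theta$ and $\Phi^+_\theta$ are both at least $c\sigma(1-\sigma)$. For $\theta\ge h/3$ this holds because, by (A.1.5), the marks $i$ and $i+1$ each have probability at least $c$. For $\theta<h/3$ we have $i=0$. The mark $0$ then has probability at least $1-h$, and the smallest $y$ with mark $1$ has probability at least $e^{-D\theta^2}\sigma$.

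Consider the rectangle

$$\mathcal R=\{\tau:\ |\operatorname{Re}\tau|\le u_0,\ \ h\le\operatorname{Im}\tau\le2\pi-h\},\qquad 0<u_0\le h.$$

On it $1+|w|-|1+w|\ge c$, so the two constant terms partly cancel. With $u=\operatorname{Re}\tau$,

$$\|\Phi_\theta(w)\|\le1-\sigma+\sigma e^u-c\sigma(1-\sigma)\le e^{u\sigma}+(Cu^2-c)\sigma(1-\sigma).$$

Fix $u_0$ so small that the last expression is at most $e^{u\sigma}$. This bounds the factors in (13) whose exponent is one. For the others, apply Lemma A.3.1 to $\log\Phi_\theta-\tau\sigma$ on $Z_i$ (if $i\ge1$), and to $\log(\Phi_\theta/w)-\tau(\sigma-1)$ on $Z_{i+1}$. We obtain

$$(17)\qquad\|G_i(e^\tau)\|\le Ce^{u\mu}\qquad(\tau\in\mathcal R).$$

*Step 5: conclusion.* Put
$$F(\tau)=e^{-\tau\mu^p}\big(G_i^p(e^\tau)-G_i^q(e^\tau)\big).$$
By (16) and (17), $\|F\|\le C$ on $\mathcal R$, and $\|F\|\le Ce^{-K/2}$ on its lower side. The harmonic measure of that side is bounded below on the segment $\operatorname{Re}\tau=0$, $h\le\operatorname{Im}\tau\le\pi$. Since $\log\|F\|$ is subharmonic, $\|F\|\le Ce^{-cK}$ on this segment.

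The arc $|\arg w|\le h$ is covered by (16) and the bound $\|G_i^p\|\le C$. The remaining arc follows by conjugation. Thus
$$\|G_i^p(w)-G_i^q(w)\|\le Ce^{-cK}\qquad(|w|=1).$$

Every Laurent coefficient of the difference obeys the same bound. By (15), the coefficients whose index exceeds a large multiple of $N$ in absolute value have total norm at most $e^{-N}$. Hence (14) gives

$$\tilde d_N(p,q)\le C\sqrt N\,\big(Ne^{-cK}+e^{-N}\big).$$

The constants here do not depend on $K_0$. For large $K_0$ the right side is at most $1/(2N)$. $\square$

## 6. Concluding Remarks.

Theorem 1 reduces worst-case questions about entropy to populations with few values. Let $T$ be any estimator of $H$ based on the table. Suppose that $P_q\{|T-H(q)|>u\}\le\gamma$ whenever $v(q)\le C(NL^2)^{1/3}$. Then $P_p\{|T-H(p)|>u\}\le\gamma+\varepsilon$ for every $p$ of finite entropy. Since the construction never increases the number of classes, the same reduction holds when that number is bounded.

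Theorem 3 shows that fitting the $En_r$, even to within any fixed negative power of $N$, does not ensure that the fitted population produces similar samples. The discrepancy is found in the distributions of the $S_i$, which reveal high power sums of the probabilities $a_i(\theta_j)$.

Some limitations should be noted. The population $q$ is constructed from $p$ and not from the data, so we make no claim about the risk of Harris's estimator itself. The test in Lemma 4 depends on $q$. The bound in Theorem 1(a) is shown to be sharp for Example 1 and for the Zipf distribution, but not for every population. Theorem 1(c) is proved only for $\varepsilon\le1/N$, and none of the leading constants has been determined.

## Appendix 1. Formulas for the Poisson distribution

The table of a random subsample can be generated from the table of the sample. Hence $d_n$ is nondecreasing in $n$, and in the same way so is $\delta_n$. Since the table determines the sample size, $\tilde d_t=\sum_n\varphi_t(n)d_n$. The median of $\varphi_N$ is $N$, and $\sum_{n\ge N}\varphi_{N/2}(n)\le e^{-N/6}$. Therefore

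$$(\mathrm{A.1.1})\qquad d_N\le2\tilde d_N,\qquad\tilde d_{N/2}\le d_N+e^{-N/6}.$$

Let $Y$ have distribution $\varphi_\lambda$. Chernoff's bound and the inequality $y\log(y/\lambda)-y+\lambda\ge(\sqrt y-\sqrt\lambda)^2$ give

$$(\mathrm{A.1.2})\qquad P\{|\sqrt Y-\sqrt\lambda|\ge u\}\le2e^{-u^2}.$$

The Hellinger affinity of $\varphi_a$ and $\varphi_b$ is $\exp(-(\sqrt a-\sqrt b)^2/2)$, so

$$(\mathrm{A.1.3})\qquad\tfrac12\|\varphi_a-\varphi_b\|\le|\sqrt a-\sqrt b| .$$

For complex $z$ and $a\ge0$, the identity $|z|-\operatorname{Re}z=2(\operatorname{Im}\sqrt z)^2$ gives

$$(\mathrm{A.1.4})\qquad\log\|\varphi_z\|=|z|-\operatorname{Re}z\le2\min\{|z-a|,\ |z-a|^2/a\}.$$

Finally, Stirling's formula shows that for each $B\ge1$ there is a $c_B>0$ with

$$(\mathrm{A.1.5})\qquad\varphi_\lambda(r)\ge c_B/\sqrt\lambda\qquad(\lambda\ge1/B,\ \ |\sqrt r-\sqrt\lambda|\le B).$$

## Appendix 2. Sums of independent indicators

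**Lemma A.2.1.** Let $S,S'$ be sums of independent indicators with summable probabilities $(a_j),(b_j)$. Suppose that $\sum a_j\le\mu$, where $\mu\ge1$, and that the total variation distance between $S$ and $S'$ is $\Delta\le e^{-10\mu}$. Then $\sum b_j\le4\mu$. Moreover, for every monic $Q$ of degree $n$ with zeros in $[0,1]$ and $Q(0)=0$,

$$\Big|\sum Q(a_j)-\sum Q(b_j)\Big|\le4e^{4\mu}5^n\sqrt\Delta .$$

*Proof.* Since $1-a/2\ge e^{-a}$ on $[0,1]$,
$$e^{-\sum b_j/2}\ge E2^{-S'}\ge e^{-\mu}-\Delta\ge e^{-2\mu}.$$
This proves the first assertion.

For $|z|\le\frac12$, put $g_a(z)=\prod(1+a_jz)=E(1+z)^S$, and define $g_b$ likewise. Then $|g_a|\ge e^{-\mu}$. By the Cauchy–Schwarz inequality,

$$|g_a-g_b|^2\le2\Delta\,\big(E(9/4)^S+E(9/4)^{S'}\big)\le4\Delta e^{5\mu}.$$

Thus $|g_b/g_a-1|\le2e^{7\mu/2}\sqrt\Delta\le\frac12$, and $|\log g_b-\log g_a|\le4e^{4\mu}\sqrt\Delta$. Cauchy's estimate for the coefficient of $z^l$ gives
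$$\Big|\sum a_j^l-\sum b_j^l\Big|\le l\,2^l\cdot4e^{4\mu}\sqrt\Delta\le4^l\cdot4e^{4\mu}\sqrt\Delta .$$
The coefficients $Q_l$ of $Q$ satisfy $\sum|Q_l|4^l\le5^n$, and the result follows. $\square$

## Appendix 3. Fractional powers and smooth sums

We regard a function of $\theta\ge0$ as a radial function of $\mathbf z\in\mathbb R^2$, with $\theta=|\mathbf z|$. The symbol $\partial$ denotes differentiation along an arbitrary unit vector $\mathbf e$.

Let $g(\theta)=\sum_y\varphi_{D\theta^2}(y)c_y$, where the $c_y$ are elements of the algebra with $\|c_y\|\le2$. For complex $|z|\le1$, the number $\lambda=(\mathbf z+z\mathbf e)\cdot(\mathbf z+z\mathbf e)$ satisfies $|\lambda|-\operatorname{Re}\lambda\le2$. By (A.1.4), $g$ extends analytically along each line to the unit disc about each point, with bound $2e^{2D}$. Where $\|g-1\|\le\frac14$, it follows that $\log g$ is analytic and bounded in a disc of fixed radius. Hence

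$$(\mathrm{A.3.1})\qquad\|\partial^lg\|\le C^{l+1}l!,\qquad\text{and}\qquad\|\partial^l\log g\|\le C^{l+1}l!\ \text{ where }\|g-1\|\le\tfrac14 .$$

The cutoff $\psi_i$ is obtained by a standard construction [13, Chapter 1]. Convolve the indicator of $\{|\mathbf z|\ge(i+\frac12)h\}$ with $K$ copies of a fixed smooth radial probability density, scaled to the disc of radius $h/(6K)$. Placing one derivative on each copy gives

$$(\mathrm{A.3.2})\qquad0\le\psi_i\le1,\qquad|\partial^l\psi_i|\le(CK)^l\quad(l\le K).$$

**Lemma A.3.1.** Let $f$ map an interval into a commutative Banach algebra, with $\|e^f\|\le1$. Suppose that the supremum and the total variation of $f$ have sum at most $B$. Then for any finitely many points $\theta_j$ and weights $t_j\ge0$,
$$\Big\|\exp\sum t_jf(\theta_j)\Big\|\le e^B.$$

*Proof.* Arrange the points in increasing order, and put $k_j=\lfloor t_1+\cdots+t_j\rfloor-\lfloor t_1+\cdots+t_{j-1}\rfloor$. These are nonnegative integers, so $\|\exp\sum k_jf(\theta_j)\|\le1$. The partial sums of $t_j-k_j$ lie in $[0,1)$. Summation by parts gives $\|\sum(t_j-k_j)f(\theta_j)\|\le B$. $\square$

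**Lemma A.3.2.** Fix $B$ and $K_0$ sufficiently large, and let $K=\lceil K_0\log N\rceil$. Let $f$ be a smooth radial function with values in a Banach space, with $f(0)=0$ and $\|\partial^lf\|\le B(BK)^l$ for $0\le l\le K$. If the hypotheses of Theorem 3(a) hold with $C$ large enough in terms of $B$ and $K_0$, then for large $N$

$$\Big\|\sum_jf(\sqrt{Np_j})-\sum_jf(\sqrt{Nq_j})\Big\|\le e^{-K/2}.$$

*Proof.* Constants in this proof may depend on $B$. Multiplying by a cutoff of the kind above, we may assume that $f$ vanishes for $|\mathbf z|>\sqrt N+1$. Its Fourier transform then satisfies
$$\|\hat f(\xi)\|\le CN\min\{1,(C_1K/|\xi|)^K\}.$$
Fourier inversion, averaged over rotations, expresses the difference to be estimated as

$$(\mathrm{A.3.3})\qquad\frac1{4\pi^2}\int\hat f(\xi)\,\big(\Psi_p(\xi)-\Psi_q(\xi)\big)\,d\xi,\qquad\Psi_p(\xi)=\sum_j\big(J_0(|\xi|\sqrt{Np_j})-1\big).$$

Here $J_0$ is the Bessel function. Since $|J_0(y)-1|\le y^2/4$, we have $|\Psi_p|\le N|\xi|^2/4$. The region $|\xi|>eC_1K$ therefore contributes at most $CN^2K^4e^{-K}$.

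For the remaining region we use two facts about the Laguerre polynomials $\mathcal L_r$ [15, (5.1.16) and (7.21.3)]:

$$\sum_r\varphi_\lambda(r)\mathcal L_r(u)=J_0(2\sqrt{\lambda u}),\qquad|\mathcal L_r(u)|\le e^{u/2}\quad(u\ge0).$$

They give $\Psi_p(\xi)=\sum_{r\ge1}(\mathcal L_r(u)-1)\tilde E_pn_r$, where $u=N|\xi|^2/(2M)$ and $\tilde E$ refers to a Poisson sample size with mean $M/2$.

For $n\le M$ we have $\delta_n\le\eta$, and always $\delta_n\le2n$. Hence
$$\sum_r|\tilde E_pn_r-\tilde E_qn_r|\le\eta+Me^{-M/6}.$$
The norm of (A.3.3) is consequently at most

$$CN^2K^4\Big[e^{-K}+e^{CK^2N/M}\big(\eta+Me^{-M/6}\big)\Big].$$

The two conditions on $\eta$ make $e^{CK^2N/M}\eta\le e^{-K}$. Since $M\ge N$, the term with $Me^{-M/6}$ is also at most $e^{-K}$ for large $N$. For $K_0\ge5$ and large $N$, the total is at most $e^{-K/2}$. $\square$
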